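\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\olog}{\overline{\log}}

\begin{document}
\title{The Logarithmic Penalty of Adaptive DFT Beam Training in Multipath MmWave Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beam training by successive rejects guarantees a misalignment exponent of $1/(2\Lambda H)$, where $H$ measures the hardness of the channel and the penalty $\Lambda$ is about $2\ln L$ for $L$ beams. This guarantee does not use the fact that a millimeter wave channel has few paths. We determine how far it can be improved for a uniform linear array with $L$ antennas, the $L$-beam DFT codebook and Gaussian noise. Over channels with at most $k\le L$ paths of arbitrary angles and complex gains, with $k$ known, the smallest worst-case penalty is $\ln\min\{L,\,k+k^2/\ln(e+L/k^2)\}$ up to an absolute additive constant. New phase lengths attain this value, and the lower bound holds even for adaptive algorithms with arbitrary unit-norm beamformers. Thus $\sqrt L$ paths already force the penalty of an unrestricted channel, while a fixed number of paths gives a bounded penalty. The quadratic term comes from paths that nearly cancel. If no path is stronger than the best beam by more than a fixed power of $eL/k$, the optimal penalty is $\ln k+O(1)$.
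\end{abstract}

\begin{IEEEkeywords}
Millimeter wave communication, beam training, off-grid paths, error exponent, lower bound
\end{IEEEkeywords}

\section{Introduction}
A millimeter wave (mmWave) link needs the gain of a large array, and it obtains this gain only after finding a good beam. Beam training spends $N$ pilot symbols on finding the strongest of $L$ codebook beams. Its accuracy is commonly measured by the exponential rate at which the misalignment probability falls with $N$ \cite{liu}. Tang, Wang, Wang and Song \cite{tang} applied the successive rejects algorithm \cite{abm} to this task. They proved an exponent of at least $1/(4\olog(L)H)$, where $\olog(L)=\frac12+\sum_{j=2}^L\frac1j$ and $H$ is determined by the gaps between the beams. They observed that a single path makes only a few beams strong, and expected their insights to carry over to multipath channels. Their factor $\olog(L)$, however, pays for the possibility that any number of beams, up to all $L$, are nearly tied. We ask what this factor must be when there are only $k$ paths.

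Two kinds of earlier results bear on the question. For bandits without structure, a logarithmic factor is necessary \cite{cl,degenne,gold}. The closest result is that of Khair and Komiyama \cite{kk}. They optimized the phase lengths of successive rejects and showed that the best worst-case exponent for $L$ unit-variance Gaussian arms is $(1+o(1))/(2H_1\ln L)$, where $H_1$ is the sum of the inverse squared gaps. These lower bounds choose all $L$ means freely, which $k$ paths do not allow. Results of the second kind do exploit structure, but they assume one path and ideal beams \cite{otss}, unimodal gains \cite{ub3}, or sparsity in a known finite dictionary with a known minimum coefficient \cite{yt}. None of these models covers off-grid paths, which leak into every beam and interfere with one another.

This paper answers the question for a linear array with the discrete Fourier transform (DFT) codebook used in the simulations of \cite{tang}. We show that the best exponent that can be guaranteed on all $k$-path channels, relative to $H$, is $1/(2(\ln M+O(1))H)$, where
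\begin{equation}\label{M}
M=\min\Big\{L,\ k+\frac{k^2}{\ln(e+L/k^2)}\Big\}.
\end{equation}
The $O(1)$ term is uniform in $k$ and $L$. The proof has two new ingredients: an inequality that limits how flat the beam gains of $k$ paths can be, and an explicit cluster of paths that makes far more than $k$ beams almost equally strong. We also show that $\ln M$ is replaced by $\ln k$ when cancellation between paths is polynomially bounded in $L/k$.

\section{Multipath System Description and Problem Formulation}
A single-antenna user sends pilots to a receiver with one RF chain and $L\ge2$ antennas at half-wavelength spacing. With $i=\sqrt{-1}$, the codebook consists of the orthonormal rows
\[
\mathbf f_l=\frac{[1,z_l,\dots,z_l^{L-1}]}{\sqrt L},\qquad z_l=-e^{-2\pi i(l-1)/L},
\]
for $l=1,\dots,L$. We call $\{z_l\}$ the grid. For $1\le k\le L$, let $\cH_k$ be the set of channels
\begin{equation}\label{chan}
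\mathbf h=\sum_{p=1}^k\alpha_p[1,b_p,\dots,b_p^{L-1}]^\dagger,\qquad b_p=e^{i\pi\sin\phi_p},
\end{equation}
with any gains $\alpha_p\in\mathbb C$ and angles $\phi_p\in[-\frac\pi2,\frac\pi2]$. Put $h_l=\mathbf f_l\mathbf h$ and $g_l=|h_l|^2$, and sort the gains as $g_{(1)}\ge\dots\ge g_{(L)}$.

For $\rho\ge1$, let $\cH_{k,\rho}$ contain the channels that have a representation \eqref{chan} with
\[
L|\alpha_p|^2\le\rho\,g_{(1)}\quad\text{for all }p.
\]
The left side is the gain of path $p$ alone on a perfectly aligned beam, so $\rho$ limits the cancellation between paths.

A path with $b_p=z_l$ is a multiple of $\mathbf f_l^\dagger$. It changes $h_l$ by any desired amount and affects no other beam. If instead all $b_p$ are off the grid, summing a geometric series gives $h_l=r(z_l)$, where
\begin{equation}\label{rat}
r(z)=\sum_{p=1}^k\frac{c_p}{z-b_p},\quad c_p=\frac{\alpha_pb_p\big((-b_p)^{-L}-1\big)}{\sqrt L}.
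\end{equation}
Thus $r=P/Q$ with $Q(z)=\prod_p(z-b_p)$ and $\deg P<k$. When the $b_p$ are distinct, partial fractions show that every such $P$ occurs.

At time $t=1,\dots,N$, an algorithm chooses a unit-norm row vector $\mathbf w_t$ and observes
\[
y_t=\sqrt{P_T}\,\mathbf w_t\mathbf h+\nu_t,
\]
with independent $\nu_t\sim\mathcal{CN}(0,\sigma^2)$. It then outputs a codebook index. Its choices may be random and may depend on past observations, on $N$ and on the channel class. The vectors $\mathbf w_t$ need not belong to the codebook. Both classes are invariant under scaling, so we take $P_T=1$ and $\sigma^2=2$. The normalized gain $2P_Tg_l/\sigma^2$ of \cite{tang} is then $g_l$.

For a channel with a unique best beam, define
\[
\Delta_{(j)}=\sqrt{g_{(1)}}-\sqrt{g_{(j)}},\qquad H(\mathbf h)=\max_{2\le j\le L}j\Delta_{(j)}^{-2}.
\]
Let $p_{\rm miss}(N)$ be the probability that the output is not the best beam. An algorithm has \emph{penalty} $\Lambda>0$ on a class $\cH$ if
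\begin{equation}\label{pen}
\liminf_{N\to\infty}\frac1N\ln\frac1{p_{\rm miss}(N)}\ge\frac1{2\Lambda H(\mathbf h)}
\end{equation}
for every $\mathbf h\in\cH$ with a unique best beam. Let $\Lambda^*(\cH)$ be the infimum of the penalties of all algorithms. Proposition~1 of \cite{tang} corresponds to the penalty $2\olog(L)$. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{A Path-Aware Beam Training Algorithm and Performance Analysis}
We first bound the number of beams that can be close to the best one. This bound tells us which phases of successive rejects can be shortened, and leads to the algorithm.

\begin{lemma}\label{flat}
Every $\mathbf h\in\cH_k$ satisfies
\begin{equation}\label{flateq}
g_{(j)}\le\big(1-e^{-K/(j-2k)}\big)g_{(1)},\qquad 2k<j\le L,
\end{equation}
with $K=16k^2$. If $\mathbf h\in\cH_{k,\rho}$, then \eqref{flateq} also holds with $K=k\ln(C_0\rho)$, where $C_0\ge e$ is an absolute constant.
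\end{lemma}

\begin{proof}
We may assume $L>2k$ and $\mathbf h\ne0$. By continuity, we may also assume that the $\alpha_p$ are nonzero and the $b_p$ are distinct and off the grid, at the cost of replacing $\rho$ by $2\rho$. Scale the channel so that $g_{(1)}=1$, and take $r=P/Q$ from \eqref{rat}. Let $\mu$ be arc length on the unit circle, scaled to total mass $L$. All integrals over the circle are with respect to $\mu$.

\emph{Step 1: level sets.} For $\lambda>0$, let $U_\lambda$ be the subset of the circle on which $|r|^2>\lambda$. Since $|Q(0)|=1$ and $\deg P<k$, the function $\lambda|Q|^2-|P|^2$ is a real trigonometric polynomial of degree $k$ whose leading coefficient has modulus $\lambda$. It has at most $k$ local minima, so $U_\lambda$ has at most $k$ components. Hence $U_\lambda$ contains at most $\mu(U_\lambda)+k$ grid points. The set $U=U_1$ contains no grid point. Each of its components therefore has measure at most one, and
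\[
\mu(U)\le k.
\]

\emph{Step 2: a logarithmic integral.} Apply Jensen's formula to $Q$ and to the polynomial that equals $z^k(|Q|^2-|P|^2)$ on the circle. It gives $\int\ln|Q|=0$ and $\int\ln\big||Q|^2-|P|^2\big|\ge0$. Thus $\int\ln\big|1-|r|^2\big|\ge0$, and
\begin{equation}\label{jensen}
\int_{U^c}\ln\frac1{1-|r|^2}\le\int_U\ln(|r|^2-1)\le2\int_U\ln|r|.
\end{equation}
Steps 3 and 4 show that the right side is at most $K$. Given this, $\mu(U_{1-\delta}\setminus U)\le K/\ln(1/\delta)$ for $0<\delta<1$. By Step~1,
\begin{equation}\label{count}
\#\{l:g_l>1-\delta\}\le2k+\frac K{\ln(1/\delta)}.
\end{equation}
The right side is less than $j$ whenever $\delta<e^{-K/(j-2k)}$, which proves \eqref{flateq}.

\emph{Step 3: arbitrary gains.} For an arc $I$ and $\zeta\in\mathbb C$, put
\[
\psi_\zeta(z)=\sup_{z'\in I}\ln|z'-\zeta|-\ln|z-\zeta|\ge0,\qquad z\in I.
\]
We claim that $\int_I\psi_\zeta\le2\mu(I)$. This is clear for $\zeta=0$. Otherwise, let $\theta\in[0,\pi]$ be the angle between $z$ and $\zeta$, and let $\theta_0,\theta_1$ be its infimum and supremum on $I$. We have
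\[
|z-\zeta|^2=(1-|\zeta|)^2+4|\zeta|\sin^2(\theta/2),
\]
so concavity of the sine gives $\psi_\zeta\le\ln(\theta_1/\theta)$. Each value of $\theta$ occurs at most twice on $I$. Moreover, $\int_{\theta_0}^{\theta_1}\ln(\theta_1/\theta)\,d\theta\le\theta_1-\theta_0$, which is at most the angular length of $I$. The claim follows.

The polynomials $P$ and $Q$ have fewer than $2k$ zeros in total. By the claim, there is a constant $c_I$ with
\begin{equation}\label{bmo}
\int_I\big|\ln|r|-c_I\big|\le4k\mu(I).
\end{equation}

Next we cover $U$ as in Riesz's rising sun lemma. Extend each component counterclockwise to a half-open arc of twice its length. If two arcs meet, one of them contains the starting point of the other. Extend the former by the length of the latter, which covers both, and delete the latter. The total length remains $2\mu(U)<L$. The process ends with disjoint arcs $I$ that cover $U$ and satisfy $\mu(I\cap U)=\mu(I\setminus U)$. Since $\ln|r|\le0$ outside $U$,
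\[
\int_{I\cap U}\ln|r|\le\int_{I\cap U}(\ln|r|-c_I)-\int_{I\setminus U}(\ln|r|-c_I).
\]
Summing over $I$ and using \eqref{bmo}, we get $2\int_U\ln|r|\le16k\mu(U)\le16k^2$.

\emph{Step 4: limited cancellation.} Kolmogorov's weak-type inequality for Cauchy transforms \cite[Ch.~3]{cmr} states that, for any $c_p\in\mathbb C$, $|b_p|=1$ and $\lambda>0$,
\[
\mu\Big\{\Big|\sum_p\frac{c_p}{z-b_p}\Big|>\lambda\Big\}\le\frac{CL}{\lambda}\sum_p|c_p|.
\]
Here $|c_p|\le2\sqrt{2\rho}/L$ by \eqref{rat}. Together with $\mu(U)\le k$, this gives $\mu\{|r|>\lambda\}\le k\min\{1,C_1\sqrt\rho/\lambda\}$ for $\lambda\ge1$, with an absolute constant $C_1\ge1$. Integrating against $d\lambda/\lambda$ yields $2\int_U\ln|r|\le k\ln(e^2C_1^2\rho)$.
\end{proof}

Fix one of the two classes and the corresponding value of $K$. For $2\le j\le L$, define
\begin{equation}\label{aj}
a_j=\min\Big\{\frac2j,\ \frac1{(\sqrt j-1)^2},\ \frac8Le^{2K/(j-2k)}\Big\},
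\end{equation}
where the third entry is omitted if $j\le2k$. Let $S=a_2+\sum_{j=2}^La_j$.

Algorithm~\ref{alg} is successive rejects with these weights. The first entry of \eqref{aj} alone gives the schedule of \cite{tang}. The second uses the fact that the best beam is rejected only if it loses to all other survivors at once, an idea from \cite{wtp,kk}. The third comes from Lemma~\ref{flat}. The $a_j$ are nonincreasing, so the cumulative counts $n_j$ never decrease as the algorithm runs. It uses $n_2+\sum_{j=2}^Ln_j\le N$ symbols.

\begin{algorithm}[t]
\caption{Path-aware successive rejects}\label{alg}
\textbf{Initialize:} Given $N>L$, set $\mathcal A=\{1,\dots,L\}$ and $n_j=\lceil(N-L)a_j/S\rceil$.\\
\textbf{for} $j=L,L-1,\dots,2$ \textbf{do}
\begin{enumerate}
\item Train each beam in $\mathcal A$ until it has $n_j$ observations.
\item Remove from $\mathcal A$ one beam whose sample mean has the smallest modulus.
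\end{enumerate}
\textbf{end}\\
\textbf{Output:} The remaining beam.
\end{algorithm}

\begin{proposition}\label{upper}
Algorithm~\ref{alg} has penalty $S$ on the chosen class. Moreover, $S\le2\olog(L)$ and
\begin{equation}\label{Sbound}
S\le\ln\min\Big\{L,\ k+\frac K{\ln(e+L/K)}\Big\}+C.
\end{equation}
\end{proposition}

\begin{proof}
Generate an independent noise sequence for each beam in advance. Fix $j$, and let $X_l$ be the mean of the first $n_j$ noise samples of beam $l$. Then $n_j\sum_{l=1}^L|X_l|^2$ has the $\chi^2_{2L}$ distribution.

Suppose that the best beam $l^*$ is removed when $j$ beams remain. Each of the other $j-1$ survivors satisfies $|X_{l^*}|+|X_l|\ge|h_{l^*}|-|h_l|$. For $1\le q<j$, at least $q$ of these gaps are at least $\Delta_{(j-q+1)}$. Averaging over those $q$ beams and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{joint}
\sum_l|X_l|^2\ge\frac q{q+1}\Delta_{(j-q+1)}^2.
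\end{equation}
With $q=1$, the right side is at least $j/(2H)$. With $q=\lfloor\sqrt j\rfloor$, it is at least
\[
(1-j^{-1/2})(j-\sqrt j)/H=(\sqrt j-1)^2/H.
\]
For $j>2k$, Lemma~\ref{flat} gives $\Delta_{(j)}\ge\frac12\sqrt{g_{(1)}}\,e^{-K/(j-2k)}$. Also $g_{(1)}\ge\Delta_{(L)}^2\ge L/H$. With $q=1$, the right side of \eqref{joint} is therefore at least $Le^{-2K/(j-2k)}/(8H)$.

These three bounds show that $\sum_l|X_l|^2\ge1/(a_jH)$. A union bound over $j$ gives
\[
p_{\rm miss}(N)\le L\Pr\Big\{\chi^2_{2L}\ge\frac{N-L}{SH}\Big\},
\]
which proves \eqref{pen} with $\Lambda=S$.

The first entry of \eqref{aj} gives $S\le2\olog(L)$. For \eqref{Sbound}, let
\[
j_0=2k+\Big\lceil\frac{2K}{\ln(e+L/K)}\Big\rceil.
\]
Since $(\sqrt j-1)^{-2}\le1/j+Cj^{-3/2}$, the terms with $j\le j_0$ contribute at most $\ln\min\{L,j_0\}+C$. For $j>j_0$ we have $e^{2K/(j-2k)}\le e+L/K$, and this exponential exceeds $e$ for at most $2K$ values of $j$. The remaining terms thus contribute at most $\frac8L(eL+2L)\le C$. Finally, $j_0\le3(k+K/\ln(e+L/K))$.
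\end{proof}

\section{Hard Multipath Channels and a Lower Bound for All Algorithms}
We first show that a channel whose $J$ strongest beams lie near a shallow parabola forces a penalty of about $\ln J$. We then build such a channel from few paths.

Fix $B=257$, and let $0<J\le L$ be real. Call a channel $\mathbf x$ \emph{$J$-parabolic} if, after relabeling the beams, its responses $x_j=\mathbf f_j\mathbf x$ satisfy $|x_j|=1-\epsilon s_j^2$ for some $\epsilon>0$ and $s_j>0$ with
\begin{align}
j&\le s_j+B(1+s_j^2/J),&&1\le j\le L,\label{pa}\\
s_j&\le j+Bj^2/J,&&1\le j\le J.\label{pb}
\end{align}
The next proof raises one beam at a time and changes measure, as in \cite{cl,degenne,gold}.

\begin{lemma}\label{change}
Let $k\ge2$ and let $\mathbf x$ be $J$-parabolic. If $\mathbf x$ is a limit of channels in $\cH_{k-1}$, then $\Lambda^*(\cH_k)\ge\ln J-C$. If at most $k-1$ of the $x_j$ are nonzero, then also $\Lambda^*(\cH_{k,1})\ge\ln J-C$.
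\end{lemma}

\begin{proof}
Assume $J\ge1$, since otherwise there is nothing to prove. For each $j\le J$, form $\mathbf x^j=\mathbf x+d_j\mathbf f_j^\dagger$ by raising the amplitude of beam $j$ to $1+3\epsilon s_j^2$ without changing its phase. Then $|d_j|=4\epsilon s_j^2$, and $j$ is the unique best beam of $\mathbf x^j$.

In $\mathbf x^j$, a beam $l\ne j$ has gap $\epsilon(3s_j^2+s_l^2)$. By \eqref{pa}, its rank is at most
\[
1+\#\{l':s_{l'}\le s_l\}\le s_l+2B+Bs_l^2/J.
\]
Write $s_l=vs_j$ and use $(3+v^2)^2\ge\max\{16v,9,12v^2\}$. We obtain
\begin{align*}
|d_j|^2H(\mathbf x^j)&\le\sup_{v>0}\frac{16(vs_j+2B+Bv^2s_j^2/J)}{(3+v^2)^2}\\
&\le s_j+4B+2Bs_j^2/J.
\end{align*}
By \eqref{pb}, there is an absolute constant $C_2>0$ such that
\begin{equation}\label{kappa}
|d_j|^2H(\mathbf x^j)<\kappa_j:=j+C_2(1+j^2/J).
\end{equation}

For the first assertion, replace $\mathbf x$ by a close enough channel in $\cH_{k-1}$, keeping the $d_j$. By continuity, the best beams are unchanged and \eqref{kappa} still holds. Now all $\mathbf x^j$ belong to $\cH_k$. For the second assertion no replacement is needed: each $\mathbf x^j$ consists of at most $k$ distinct on-grid paths, so it belongs to $\cH_{k,1}$.

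Take an algorithm with penalty $\Lambda$ on the class in question, and run it on $\mathbf x$. Let $\pi_j$ be the probability that it outputs $j$, and let
\[
\omega_j=\frac1N\,\mathbb E_{\mathbf x}\sum_{t=1}^N|\mathbf w_t\mathbf f_j^\dagger|^2.
\]
Then $\sum_j\pi_j\le1$, and $\sum_j\omega_j\le1$ by orthonormality. By the chain rule, the Kullback--Leibler divergence from the law of the run under $\mathbf x$ to its law under $\mathbf x^j$ is $N\omega_j|d_j|^2/2$. Data processing, applied to the event that the output is not $j$, gives
\[
\frac{N\omega_j|d_j|^2}2\ge(1-\pi_j)\ln\frac1{p^j_{\rm miss}(N)}-\ln2,
\]
where $p^j_{\rm miss}$ is the misalignment probability on $\mathbf x^j$. By \eqref{pen} and \eqref{kappa}, $\Lambda\omega_j\ge(1-\pi_j)/\kappa_j-o(1)$ as $N\to\infty$. Sum over $j$ and use $\kappa_j\ge1$ to get
\[
\Lambda\ge\sum_{j\le J}\frac1{\kappa_j}-1\ge\sum_{j\le J}\Big(\frac1j-\frac{C_2}{j^2}-\frac{C_2}J\Big)-1.
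\]
The right side is at least $\ln J-C$.
\end{proof}

On-grid paths give a parabola only as wide as their number. To obtain a wider one, we let $n$ paths merge at one angle, so that their joint leakage becomes a polynomial in a suitable variable. Colliding frequencies are also a known extreme case for Fourier-sparse signals \cite{ckps,zhang}. We control distant beams with a Chebyshev polynomial and treat the nearest beams separately. This division, and the scale $n^2/\ln(1/\delta)$ for degree $n$ and error $\delta$, are familiar from polynomial approximation on the integers \cite{kls,bcwz}.

\begin{lemma}\label{build}
Let $n$ be a positive integer with $n^2\le L$, and let $D$ be the smallest even integer with $D\ge4+\log_2(L/n^2)$. If $n\ge3D$, then some limit of $2n$-path channels is $J$-parabolic with $J\ge n^2/(64D)$.
\end{lemma}

\begin{proof}
Let $m\ge3$ be the largest odd integer not exceeding $n/D$. Put
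\[
R=nm,\quad J=\frac R{32},\quad\eta=\frac{\pi R}{2L},\quad\delta=16^{-D},\quad\epsilon=\frac\delta{R^2}.
\]
Then $n^2/(2D)\le R\le L/4$ and $0<\eta<1$.

\emph{Step 1: a polynomial.} Since $m$ is odd,
\[
F(v)=\frac{\sin(m\arcsin(v/m))}v=\prod_{q=1}^{(m-1)/2}\Big(1-\frac{v^2}{v_q^2}\Big)
\]
is an even polynomial of degree $m-1$, with $v_q=m\sin(q\pi/m)\ge2$. Its Taylor expansion gives $\sum_qv_q^{-2}=(1-m^{-2})/6$. The two expressions for $F$ show that, for real $v$,
\begin{align}
|F(v)|&\le1/|v|,&&0<|v|\le m,\label{F1}\\
\tfrac13\le1-\tfrac{v^2}6\le F(v)&\le1,&&|v|\le2.\label{F2}
\end{align}
The product also gives $1\le F(i\eta)\le e^{\eta^2/6}\le1+\eta^2/5$. Define the polynomial
\begin{equation}\label{W}
W(v)=\delta\,\frac{1-F(v)}{v^2}+\gamma F(v)^D,
\end{equation}
where $\gamma$ is chosen so that $W(i\eta)=1$. Its degree is at most $n$. At $v=i\eta$, the first term lies in $[0,\frac15]$. Hence
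\begin{equation}\label{gamma}
\tfrac45\big(\tfrac56\big)^D\le\gamma\le1.
\end{equation}

\emph{Step 2: the channel.} Choose $b$ on the unit circle midway between two adjacent grid points, and set
\[
v(z)=i\eta\,\frac{z+b}{z-b}.
\]
Since $v(\infty)=i\eta$, we have $1-W(v(z))=P(z)/(z-b)^n$ with $\deg P<n$. Split the zero of the denominator into $n$ distinct off-grid zeros on the circle that tend to $b$. By \eqref{rat}, the values $1-W(v(z_l))$ are then a limit of responses of $n$-path channels.

Relabel the beams by increasing distance of $z_j$ from $b$. The $j$th angular distance is $\pi j'/L$, where $j'$ is the odd member of $\{j-1,j\}$. Since $v(be^{i\theta})=\eta\cot(\theta/2)$, each $v(z_j)$ is real, and
\[
|v(z_j)|=\frac R{\tau_j},\qquad\tau_j=\frac{2L}\pi\tan\frac{\pi j'}{2L}\ge j-1.
\]
We allow $\tau_j=\infty$. In particular, $|v(z_j)|\le m$ for $j>n$. Use $n$ further on-grid paths to reset the first $n$ responses, so that
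\[
x_j=\begin{cases}1-\epsilon j^2,&j\le n,\\1-W(v(z_j)),&j>n.\end{cases}
\]
This channel is a limit of $2n$-path channels. For $j\le n$ we have $s_j=j$, which satisfies \eqref{pa} and \eqref{pb}. From now on let $j>n$, and write $v=v(z_j)$.

\emph{Step 3: proof of \eqref{pa}.} Suppose first that $\tau_j\le R/2$, so that $2\le|v|\le m$. Since $D$ is even, \eqref{F1} gives
\[
\frac\delta{v^2}\Big(1-\frac1{|v|}\Big)\le W(v)\le\frac{3\delta}8+2^{-D}<1.
\]
Thus $\epsilon s_j^2=W(v)$ and $s_j^2\ge\tau_j^2(1-\tau_j/R)>0$. It follows that $\tau_j^2\le2s_j^2$ and $s_j\ge\tau_j-\tau_j^2/R$. Therefore
\[
j\le\tau_j+1\le s_j+2s_j^2/R+1.
\]

Suppose next that $\tau_j>R/2$, so that $|v|<2$. By \eqref{F2}, \eqref{gamma} and $D\ge4$,
\[
4^{-D}\le\tfrac45\big(\tfrac5{18}\big)^D\le W(v)\le1+\tfrac\delta6.
\]
Thus $\epsilon s_j^2=1-|1-W(v)|\ge4^{-D}$. Using $2^D\ge2D$, we find
\[
s_j^2/R\ge4^DR\ge2^Dn^2\ge L\ge j.
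\]
In both cases \eqref{pa} holds.

\emph{Step 4: proof of \eqref{pb}.} Let $j\le J=R/32$. Since $\tan\theta\le\theta+\theta^2$ on $[0,\pi/4]$ and $\eta<1$,
\[
\tau_j\le j(1+j/R)\le2j\le R/16.
\]
So $16\le|v|\le m$, and \eqref{F1} gives $F(v)^D\le16^3\delta|v|^{-3}$. Substituting in \eqref{W} yields $s_j^2\le\tau_j^2(1+4097\tau_j/R)$. Hence
\[
s_j\le\tau_j+\frac{2049\tau_j^2}R\le j+\frac{8197j^2}R\le j+\frac{Bj^2}J.\qedhere
\]
\end{proof}

\begin{proposition}\label{lower}
For $1\le k\le L$, we have $\Lambda^*(\cH_{k,1})\ge\ln k-C$ and $\Lambda^*(\cH_k)\ge\ln M-C$.
\end{proposition}

\begin{proof}
The first bound is trivial for $k=1$. For $k\ge2$, take $x_j=1-j^2/L^2$ for $j<k$, and $x_j=0$ otherwise. With $\epsilon=L^{-2}$, we have $s_j=j$ for $j<k$ and $s_j=L$ otherwise. This channel is $(k-1)$-parabolic, so Lemma~\ref{change} gives the first bound. It also applies to the larger class $\cH_k$.

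For the second bound, put $\bar k=\min\{k,\sqrt L\}$. From \eqref{M},
\[
M\le k+\frac{2\bar k^2}{\ln(e+L/\bar k^2)}.
\]
If $\bar k<3$, then $M\le Ck$ and the first bound suffices. Otherwise take $n=\lfloor(\bar k-1)/2\rfloor\ge\bar k/5$, and take $D$ as in Lemma~\ref{build}. Then $2n\le k-1$ and $D\le C\ln(e+L/\bar k^2)$, so
\[
M\le k+Cn^2/D.
\]
If $n<3D$, we again have $M\le Ck$. If $n\ge3D$, Lemmas~\ref{change} and~\ref{build} give $\Lambda^*(\cH_k)\ge\ln(n^2/D)-C$. The larger of this bound and $\ln k-C$ is at least $\ln M-C$.
\end{proof}

\section{Optimal Penalty and Performance Comparison}
The two propositions combine into the main result.

\begin{theorem}\label{main}
Let $L\ge2$ and $1\le k\le L$.

(a) There is an absolute constant $C$ such that
\[
\Big|\Lambda^*(\cH_k)-\ln\min\Big\{L,\ k+\frac{k^2}{\ln(e+L/k^2)}\Big\}\Big|\le C.
\]

(b) For each $\beta>0$ there is a constant $C_\beta$, independent of $k$ and $L$, such that
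\[
|\Lambda^*(\cH_{k,\rho})-\ln k|\le C_\beta\quad\text{if }1\le\rho\le(eL/k)^\beta.
\]
Algorithm~\ref{alg} attains both upper bounds.
\end{theorem}

\begin{proof}
The lower bounds follow from Proposition~\ref{lower} and $\cH_{k,1}\subseteq\cH_{k,\rho}$. For the upper bound in (a), use \eqref{Sbound} with $K=16k^2$, together with $\ln(e+x)\le4\ln(e+x/16)$ for $x\ge0$.

For (b), it suffices to treat $\rho=(eL/k)^\beta$, since the class grows with $\rho$. Take $K=k\ln(C_0\rho)$. The ratio $K/(k\ln(e+L/K))$ is a continuous function of $L/k\in[1,\infty)$ and tends to $\beta$ at infinity. It is therefore bounded in terms of $\beta$, and \eqref{Sbound} gives $S\le\ln k+C_\beta$.
\end{proof}

Part (a) contains the following three regimes:
\[
\Lambda^*(\cH_k)=O(1)+\begin{cases}
\ln k,&k\le\ln L,\\
2\ln k-\ln\ln L,&\ln L\le k\le L^{1/3},\\
\ln L,&k\ge\sqrt L.
\end{cases}
\]
When $k\ge\sqrt L$, the guarantee of \cite{tang} can be improved by a factor $2+o(1)$ as $L\to\infty$, and by no more. For fixed $k$, it can be improved by a factor of order $\ln L$.

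For a large fixed $k$, the optimal penalty is not monotone in the array size. It rises to $2\ln k+O(1)$ at $L=k^2$ and returns to $\ln k+O(1)$ once $L\ge e^k$. The reason is that $H\ge L/g_{(1)}$ always holds. On a larger array, strong beams must be tied more closely before they determine $H$, and \eqref{count} allows fewer such ties.

The improvement for fixed $k$ requires a change of schedule; a finer analysis of the schedule in \cite{tang} cannot provide it. Consider one on-grid path with gain $g$, so that $H=L/g$. The first phase in \cite{tang} gives each beam $n'=\lceil(N-L)/(L\olog(L))\rceil$ symbols. The best beam is rejected if its sample mean has modulus below $1/\sqrt{n'}$ while all other sample means have modulus above that value. For fixed $L$ and $g$, this event has probability $\exp(-n'g/2+O(\sqrt{n'}))$. The penalty of that algorithm is therefore at least $\olog(L)$ even on $\cH_1$, whereas $\Lambda^*(\cH_1)\le C$.

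\section{Conclusions}
For a linear array with the DFT codebook, we have determined the optimal worst-case penalty of beam training over $k$-path channels up to an additive constant. Changing the phase lengths of successive rejects attains it. Adaptive beams outside the codebook and joint processing of all observations can lower it by at most a constant. Interference can make the effective number of competing beams quadratic in $k$, but under polynomially bounded cancellation this number is of order $k$.

These results concern the exponent as $N\to\infty$ and assume a known bound on the number of paths. The constants have not been optimized, and we make no numerical claim for small arrays or short training. The exact dependence on $\rho$ between the two parts of Theorem~\ref{main}, and the corresponding law for planar arrays, remain open.

\end{document}
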